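# Sharp Threshold Exponents for the Number of Transforms in Blind Compressed Sensing with Overlapping Patches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind compressed sensing with a union of transforms reconstructs a $p$-pixel image while learning $K$ unitary transforms for its $n$-pixel patches. We ask how large $K$ can be before learning raises the number of measurements needed for worst-case recovery. The patches have stride one and their codes have $ns$ nonzeros in total, so about $s$ measurements suffice for known transforms. Since overlap divides the cost of the codes by $n$, it might also be expected to divide the cost of the $Kn^2$ transform entries by $n$. We show that this holds for recovery to a fixed relative accuracy and fails for stable recovery. For every $\epsilon\in(0,1)$ there is $\delta>0$ such that, for large $n$, $K\ge n^\epsilon$ and $s\ge n$, stable recovery requires more than $\min\{Kn^{2-\epsilon},sn^\delta,pn^{-\epsilon}\}$ linear measurements, for any sensing matrix and decoder. Upper bounds for Gaussian matrices then give two sharp threshold exponents. When $K$, $s/n$ and $p/s$ are fixed positive powers of $n$, $sn^{o(1)}$ measurements permit stable recovery exactly when $K\le s/n^{2-o(1)}$, and fixed accuracy exactly when $K\le s/n^{1-o(1)}$. The results are asymptotic and place no limit on computation.

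## I. Introduction

Sparse models for image patches are widely used to regularize inverse problems, and adapting the model to the measured image often improves the reconstruction. An adaptive model, however, must be estimated from the same data as the image. This paper studies that cost for the union of transforms model. We first recall the relevant background and then summarize our results.

### A. Compressed Sensing with Overlapping Patches

With patches of $n$ pixels taken at stride one, each pixel lies in $n$ patches. The sparse codes therefore describe the image $n$ times over. If they have $ns$ nonzeros in total, some tiling by disjoint patches uses at most $s$ of them. For known transforms, roughly $s$ random measurements are then enough.

### B. Blind Compressed Sensing

In blind compressed sensing (BCS), the sparse model is unknown [3]. Ravishankar and Bresler [1] proposed learning $K$ unitary transforms, a clustering of the patches, and the image together. In their MRI experiments, quality first improves with $K$ and eventually declines, which they attribute to the limited data. Their theorems concern convergence of the algorithm and do not say how many transforms the data can support.

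The transforms have $Kn^2$ entries. With disjoint patches a cost of this order is natural, because the image can simply display the rows of the transforms. With overlapping patches, an image that displays a pattern also displays all its shifts, and these must be sparsified too. One pattern with $n$ free parameters thus appears to use up about $n$ rows, which suggests a cost of only $Kn$.

### C. Contributions

Our main result is a construction that refutes this count for stable recovery, where the error must be proportional to the noise and the sparsification error. For large $n$, $K\ge n^\epsilon$ and $s\ge n$, every stable method needs more than
$$\min\{Kn^{2-\epsilon},\ sn^{\delta},\ pn^{-\epsilon}\}$$
measurements, with $\delta=\delta(\epsilon)>0$. In particular, no general guarantee of the form $n^{o(1)}(s+Kn^{2-c})$ with $c>0$ is possible. If the transforms may have any fixed condition number above one, even exactly sparse images are ambiguous at this number of measurements.

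We also prove upper bounds for Gaussian matrices. Up to logarithms, $s+Kn^2$ measurements give stable recovery, and $s+Kn$ give any fixed relative accuracy. When the parameters are polynomially related, the largest union that can be learned at essentially no extra cost therefore differs by a factor $n^{1+o(1)}$ between the two tasks.

### D. Relation to Recent Works

For a single transform, [2] shows that an exactly sparse image is a global minimizer of a BCS problem, without bounding the number of measurements. The guarantees and counting bounds in [3]–[6] concern collections of signals that share no entries. Batenkov, Romano and Elad [7] study signals whose overlapping patches are sparse in a fixed dictionary, and show how overlap removes degrees of freedom. We know of no earlier lower bound for unknown transforms and stride-one patches that exceeds $s+Kn$ by a power of $n$.

The construction uses ideas from matrix rigidity. Alman and Williams [8] approximated the Walsh–Hadamard matrix in Hamming distance by polynomial interpolation. Dvir and Liu [9] proved non-rigidity for larger alphabets and for Toeplitz matrices, and [10] relates rigidity to sparse factorizations. Our Lemma 1 is a variant of the argument in [8] whose error exponent does not depend on the alphabet. This allows us to combine it with the familiar device of adding digits without carries. The remaining step is to realize the approximation with nearly unitary square transforms, which we do by planting pilot patterns in the image.

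Our notion of stability follows [11], [12]. The upper bounds use standard tools, including the covering method of [13], applied to convolutions as in [14].

### E. Organization

Section II formulates the problem, and Section III states the results. Section IV presents the construction and proves the main lower bound. Section V concludes. The remaining proofs are in the Appendix.

## II. Problem Formulations

### A. Union of Transforms BCS

An image $x\in\mathbb C^p$ is a periodic $h\times h$ array. Patches have size $d\times d$, where $d\ge2$ divides $h$ and $h\ge2d$. Thus $n=d^2$ and $p=h^2$. The operator $P_j$ extracts the patch with corner $j\in\mathbb Z_h^2$. Problem (P2) of [1] minimizes
$$\nu\|Ax-y\|^2+\sum_{k=1}^K\sum_{j\in C_k}\left\{\|W_kP_jx-b_j\|^2+\eta^2\|b_j\|_0\right\}\tag{1}$$
over images with $\|x\|\le C$, unitary matrices $W_k$, partitions $\{C_k\}$ of the patches, and codes $B=[b_j]$.

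For a positive integer $s$, define the sparsification error $\sigma(x)\ge0$ by
$$\sigma(x)^2=\min_{\{W_k,C_k\},\ \|B\|_0\le ns}\ \frac1n\sum_{k=1}^K\sum_{j\in C_k}\|W_kP_jx-b_j\|^2,\tag{2}$$
where the $W_k$ are again unitary. It is homogeneous of degree one in $x$.

### B. Stable and Fixed-Accuracy Recovery

We call $A\in\mathbb C^{m\times p}$ *$(\tau,L)$-stable* if all images $x,x'$ satisfy
$$\|x-x'\|\le\tau\left(\|x\|+\|x'\|\right)+L\left(\|A(x-x')\|+\sigma(x)+\sigma(x')\right).\tag{3}$$
Let $m_\tau$ be the least $m$ for which some $A$ is $(\tau,L)$-stable with a finite $L$. The constant $L$ may depend on all the dimensions. *Stable recovery* refers to $\tau=0$, and *fixed accuracy* to a constant $\tau\in(0,1)$.

Property (3) gives a guarantee for (P2). Suppose that the true image $x$ and a reconstruction $\hat x$ are feasible and both attain objective values at most $\eta^2ns$ in (1). Then $\sigma(x),\sigma(\hat x)\le\eta\sqrt s$, so
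$$\|\hat x-x\|\le2\tau C+2L\eta\sqrt s\,\bigl(1+\sqrt{n/\nu}\bigr).$$
Conversely, suppose that some decoder $\Delta$ satisfies
$$\|\Delta(Ax)-x\|\le\tau\|x\|+L\sigma(x)\qquad\text{for all }x.\tag{4}$$
Then (3) holds whenever $Ax=Ax'$. Our lower bounds use only such pairs, so they apply to every decoder, even with noiseless data.

## III. Recovery Properties

### A. Notations

Norms are Euclidean for vectors and spectral for matrices. The letter $c$ denotes positive absolute constants. We write $[q]=\{0,\dots,q-1\}$ and $e_q(t)=\exp(-2\pi\mathrm it/q)$. The weight of a vector is its number of nonzero coordinates.

### B. Main Results

**Theorem 1.** *For each $\epsilon\in(0,1)$ there are $\delta>0$ and $n_0$ with the following property. Let $n\ge n_0$, $K\ge n^\epsilon$ and $s\ge n$, and put $H=n^\epsilon\log p$. There is a unit-norm image $x$ such that, for every $A\in\mathbb C^{m\times p}$ with*
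$$m\le\min\{Kn^{2-\epsilon},\ sn^\delta,\ pn^{-\epsilon}\},\tag{5}$$
*some unit vector $g\in\ker A$ orthogonal to $x$ satisfies the following for all real $t$.*

*(a) $\sigma(x+tg)\le H|t|^3$.*

*(b) The patches of $x+tg$ are exactly sparse, with at most $ns$ nonzeros in total, in a union of $K$ invertible transforms with condition numbers at most $1+Ht^2$.*

**Corollary 1.** *Under the assumptions of Theorem 1, including (5), a guarantee (3) or (4) with $L\ge1$ forces $\tau\ge1/(4\sqrt{LH})$. In particular, $m_0$ exceeds the right side of (5).*

The images $x+tg$ all have the same measurements. They separate at first order in $t$, while their sparsification error appears only at third order. The theorem covers every k-space sampling pattern. It also covers deterministic adaptive sampling, since $x$ does not depend on $A$: take $A$ to be the measurements selected on input $x$. The proof gives $\delta$ of order $\epsilon^3/\log(2/\epsilon)$.

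**Theorem 2.** *Let $m\le p$, and let $A$ have independent real $N(0,1/m)$ entries. Each of the following holds with probability at least $0.9$.*

*(a) If $m\ge c(s+Kn^2)\log p$, then $A$ is $(0,c\sqrt{p/m})$-stable. If the transforms in (2) are fixed in advance, $m\ge cs\log(Kp)$ suffices.*

*(b) If $0<\tau<1$ and $m\ge c\tau^{-2}(s+Kn)\log^4p$, then $A$ is $(\tau,c\sqrt{p/m})$-stable.*

*(c) If $K=1$ and $m\ge c(s+\sqrt{np})\log p$, then $A$ is $(0,L)$-stable for a finite $L=L(n,p)$.*

Part (a) shows that the exponent $2$ in (5) cannot be increased. Part (c) shows that Theorem 1 depends on having a union. For example, let $s=n^{3/2}$ and $p=n^2$. One unknown transform then costs at most a logarithmic factor, while $n^\kappa$ unknown transforms cost a power of $n$ for every $\kappa>0$.

For fixed accuracy, an elementary lower bound is enough.

**Proposition 1.** *Let $0\le\tau<1$. Then $m_\tau\ge\min\{s,p\}$. Moreover, if $1\le t\le n$ is an integer and $N=\min\{Kt,ns/t,p\}\ge4n$, then $m_\tau\ge N/16$.*

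**Corollary 2.** *Fix $1<\alpha<\rho$ and $\kappa>0$. Let $n\to\infty$ with $s=n^{\alpha+o(1)}$, $p=n^{\rho+o(1)}$ and $K=n^{\kappa+o(1)}$. Then, for every fixed $\tau\in(0,1)$,*
$$m_0=n^{\alpha+o(1)}\iff\kappa\le\alpha-2,\qquad\qquad m_\tau=n^{\alpha+o(1)}\iff\kappa\le\alpha-1.$$
*Above the respective threshold, the number of measurements exceeds $s$ by at least a fixed positive power of $n$.*

## IV. Construction and Properties

This section proves Theorem 1. The image consists of isolated objects, each containing a free *payload* and a fixed *pilot*. A cluster contains many shifts of many objects. The shifts are chosen to act on the payload's Fourier coefficients as multiplication by characters. Most values of these characters can be reproduced exactly from a small space of functions of the shift, and the pilot supplies those functions. A transform can therefore subtract a combination of pilot coefficients and cancel almost all the payload coefficients. Since different objects have different pilots, one transform can do this for nearly $n$ objects at once.

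### A. Approximation of Characters

**Lemma 1.** *Fix $0<\gamma\le1/20$ and integers $q\ge\ell\ge2$. Let $E$ be sufficiently large, and put $R=\lfloor4\gamma E\rfloor$. For each $a\in\mathbb Z_q^E$ there is a vector $c_a$, indexed by $\mathbb Z_\ell^E$ and supported on indices of weight at most $R$, such that $\|c_a\|\le8^E$ and*
$$\sum_\omega c_a(\omega)e_\ell(\omega\cdot v)=e_q(a\cdot v)$$
*for all but a fraction at most $e^{-\gamma^2E/2}$ of the points $v\in[\ell]^E$.*

*Proof.* Let $v$ be uniform on $[\ell]^E$. For $k\in[q]$, let $N_k$ count the indices $i$ with $a_iv_i\equiv k\pmod q$, and put $X_k=N_k-\lfloor\mathbb EN_k\rfloor$. Then
$$e_q(a\cdot v)=\zeta_0\prod_{k\in[q]}e_q(k)^{X_k}\tag{6}$$
for a constant $\zeta_0$ of modulus one.

Since $\sum_k\operatorname{Var}N_k\le E$, we have $\mathbb E\|X\|_1\le\sqrt{qE}+q\le\gamma E$ for large $E$. Changing one $v_i$ changes $\|X\|_1$ by at most $2$. The bounded differences inequality gives
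$$\Pr\{\|X\|_1>2\gamma E\}\le e^{-\gamma^2E/2}.\tag{7}$$

For $|\zeta|=1$ and an integer $z$, Newton interpolation at the nodes $0,1,-1,2,-2,\dots$ gives
$$\zeta^z=\sum_{i\ge0}\binom{z+\lfloor(i-1)/2\rfloor}{i}(\zeta-1)^i\zeta^{-\lfloor i/2\rfloor}.$$
The $i$th term is a polynomial of degree at most $i$ in $z$. It vanishes when $i>2|z|$, and its modulus is at most $2^{|z|}4^i$.

Expand each factor of (6) in this way, and keep the products whose indices sum to at most $R$. Call the result $f_a(v)$. When $\|X\|_1\le2\gamma E$, every discarded product vanishes, so $f_a(v)=e_q(a\cdot v)$. For all $v$ we have $\|X\|_1\le2E$, and hence
$$|f_a(v)|\le(R+1)^q\,4^E\,4^R\le8^E$$
for large $E$.

Each $N_k$ is a sum of functions of one coordinate of $v$. Thus $f_a$ is a sum of functions of at most $R$ coordinates, and its Fourier coefficients $c_a(\omega)$ on $\mathbb Z_\ell^E$ vanish above weight $R$. Parseval's identity gives the norm bound, and (7) gives the error bound. ∎

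### B. The Images

*1) Parameters.* Given $\epsilon$, set
$$\gamma=\frac\epsilon{20},\qquad\lambda=\left\lceil\frac8{\gamma^2}\right\rceil,\qquad\ell=\left\lceil(64\lambda)^{1/\gamma}\right\rceil,\qquad q=\lambda\ell,\qquad\delta=\frac{\gamma^2}{5\log(4q)}.$$
Let $D$ be the largest integer with $(4q)^D\le d$. Put $E=2D$, $Q=q^D$ and $u=(q-\ell)^E$. Then
$$Q/d\le2^{-E},\qquad(4q)^E\le n<(4q)^{E+2}.$$
From here on, $n$ is sufficiently large in terms of $\epsilon$ alone. We have
$$n/\ell^E<16q^2(4\lambda)^E\le(64\lambda)^E\le\ell^{\gamma E}\le n^\gamma.$$
Together with $1-1/\lambda\ge e^{-2/\lambda}$, this yields
$$64^E\le n^\gamma,\qquad n^{1-\gamma}\le\ell^E\le u\le q^E\le n,\qquad u\ge q^Ee^{-\gamma^2E/4}.\tag{8}$$

Let $R=\lfloor4\gamma E\rfloor$. A Hamming ball of radius $i$ in $\mathbb Z_\ell^E$ has at most $2^E\ell^i$ points. Choose a maximal set of centers at pairwise distances greater than $2R$. The balls of radius $2R$ around them cover $\mathbb Z_\ell^E$, and the balls of radius $R$ are disjoint. We thus obtain $J_0$ disjoint balls of radius $R$ and common size $r$, where
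$$n^{1-10\gamma}\le J_0\le\ell^E,\qquad r\le n^{5\gamma}.\tag{9}$$

*2) Digit coordinates.* Define the additive map $\Pi:\mathbb Z^E\to\mathbb Z^2$ by
$$\Pi(v)=\Bigl(\sum_{i=1}^Dv_iq^{i-1},\ \sum_{i=1}^Dv_{D+i}q^{i-1}\Bigr).$$
It is a bijection from $[q]^E$ to $[Q]^2$. We use it to index the pixels of a $Q\times Q$ square by $[q]^E$.

*3) Objects.* An object is a $Q\times2Q$ array, consisting of a left and a right square. We place $J\le\lfloor h/(2d)\rfloor^2$ objects on a grid of spacing $2d$ and set all other pixels to zero. The value of $J$ is fixed in Section IV-D. Since $2Q\le d$, no patch meets two objects.

Divide the objects into $\lceil J/J_0\rceil$ groups of size at most $J_0$. Give each object $\iota$ one of the balls $Z_\iota$, with center $\omega_\iota$, using distinct balls within each group.

The left square holds the payload $\phi_\iota$, an arbitrary array supported on $[q-\ell]^E$. The right square holds the pilot
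$$\psi_\iota(\xi)=\ell^{-E/2}\sum_{\omega\in Z_\iota}e_\ell(-\omega\cdot\xi),\qquad\xi\in[2\ell]^E,$$
extended by zero. Let $\psi$ be the image containing all the pilots, and $\phi$ the image containing all the payloads. Then $\|\psi\|^2=J2^Er$, and $\phi$ ranges over a space $\mathcal V$ of dimension $Ju$ that is orthogonal to $\psi$.

### C. The Clusters and Transforms

*1) Clustering step.* For a patch that meets an object, let $o\in\mathbb Z^2$ be the position of the object's corner relative to the patch's corner. Both coordinates of $o$ lie strictly between $-2Q$ and $d$. Reducing $o$ modulo $Q$, and then each base-$q$ digit modulo $\ell$, gives a unique decomposition
$$o=w+\Pi(v),\qquad w\in Q\mathbb Z^2+\Pi(\ell\cdot[\lambda]^E),\qquad v\in[\ell]^E.$$
Call $w$, and the patch, *regular* if the frame $w+([Q]\times[2Q])$ lies in $[d]^2$.

For regular $w$, the sets $w+\Pi([\ell]^E)$ are disjoint subsets of $[d]^2$. Hence the number $K_0$ of regular $w$ satisfies
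$$1\le K_0\le n/\ell^E\le n^\gamma,\tag{10}$$
and each object has at most $n$ regular patches. Every offset with both coordinates between $Q$ and $d-2Q$ is regular. Each object therefore meets at most $(d+2Q)^2-(d-3Q)^2\le10dQ$ irregular patches.

We form one cluster for each group and each regular $w$. It contains the patches with offsets $w+\Pi(v)$, $v\in[\ell]^E$, of all the objects in that group. All remaining patches form one further cluster, whose transform is the identity.

*2) Fourier step.* Consider the regular patch of object $\iota$ with offset $w+\Pi(v)$. Adding $v$ to a point of $[q-\ell]^E$ or $[2\ell]^E$ causes no carries. The patch therefore vanishes outside its frame, and the two squares of the frame contain $\phi_\iota(\cdot-v)$ and $\psi_\iota(\cdot-v)$. The latter is supported in $[3\ell]^E$.

Let $F_w$ be the unitary map on patches that acts as follows. On the left square of the frame, it applies the unitary Fourier transform of $\mathbb Z_q^E$. On the window $\{\ell,\dots,2\ell-1\}^E$ of the right square, it applies the unitary Fourier transform of $\mathbb Z_\ell^E$. It leaves all other pixels unchanged. For $\xi$ in the window, $\xi-v$ lies in $[2\ell]^E$, so the two transformed blocks are
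$$z_1(a)=\hat\phi_\iota(a)\,e_q(a\cdot v),\qquad z_2(\omega)=\mathbf 1_{Z_\iota}(\omega)\,e_\ell(\omega\cdot v).\tag{11}$$

*3) Cancellation step.* Using Lemma 1, define
$$c_{\iota,a}(\omega)=c_{a-\lambda\omega_\iota}(\omega-\omega_\iota),\qquad f_{\iota,a}(v)=\sum_\omega c_{\iota,a}(\omega)e_\ell(\omega\cdot v).$$
The vector $c_{\iota,a}$ is supported on $Z_\iota$. Since $e_\ell(\omega_\iota\cdot v)=e_q(\lambda\omega_\iota\cdot v)$, we have $f_{\iota,a}(v)=e_q(a\cdot v)$ outside a fraction $e^{-\gamma^2E/2}$ of the shifts $v$.

For each group, define the matrices
$$M(a,\omega)=\sum_{\iota\text{ in the group}}\hat\phi_\iota(a)\,c_{\iota,a}(\omega),\qquad T=\begin{bmatrix}I&-M\\M^H&I\end{bmatrix}.$$
The cluster given by this group and $w$ receives the transform $(T\oplus I)F_w$, where $T$ acts on the blocks $(z_1,z_2)$. The balls within a group are disjoint, so by (11) the first output block is
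$$(z_1-Mz_2)(a)=\hat\phi_\iota(a)\bigl(e_q(a\cdot v)-f_{\iota,a}(v)\bigr).\tag{12}$$

Let $\mu(\phi)$ be the maximum of $\|M\|$ over the groups. Because
$$TT^H=(I+MM^H)\oplus(I+M^HM),\tag{13}$$
all the transforms are invertible, with condition numbers at most $\sqrt{1+\mu(\phi)^2}$.

### D. Sparsity and Dimension Counts

We count the coefficients of one object that can be nonzero.

- By (12), the first blocks of its regular patches contribute at most $nq^Ee^{-\gamma^2E/2}$.
- All other coefficients of these patches, including the entire second block, occupy positions in $[3\ell]^E$ of the right square. They contribute at most $n(3\ell)^E\le nq^E2^{-E}$.
- The irregular patches contribute at most $10dQ\cdot2Q^2\le20nq^E2^{-E}$.

The total is at most $ns_1$, where $s_1=22q^Ee^{-\gamma^2E/2}$. By (8) and the inequality $n^\delta<e^{\gamma^2(E+2)/5}$,
$$u/s_1\ge e^{\gamma^2E/4}/22\ge4n^\delta.\tag{14}$$
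This is where the error exponent in Lemma 1 must be independent of $q$ and $\ell$. In particular, $s_1\le n\le s$.

Now set
$$J=\min\left\{\left\lfloor\frac{K-1}{K_0}\right\rfloor J_0,\ \left\lfloor\frac s{s_1}\right\rfloor,\ \left\lfloor\frac h{2d}\right\rfloor^2\right\}.$$
The construction then uses at most $K$ transforms and at most $ns$ nonzeros. From (8)–(10), (14) and $K\ge n^{20\gamma}$, every $m$ satisfying (5) obeys
$$\dim\mathcal V=Ju\ge\min\left\{\tfrac12Kn^{2-12\gamma},\ 2sn^\delta,\ \tfrac1{16}pn^{-\gamma}\right\}\ge2m.\tag{15}$$

### E. Unitary Transforms

Replace $T$ by the unitary matrix $(TT^H)^{-1/2}T$. By (13), the first output block becomes $(I+MM^H)^{-1/2}(z_1-Mz_2)$. We encode this block by $z_1-Mz_2$ and keep all other coefficients exactly. The count in Section IV-D still applies, and the error of a regular patch is at most
$$\tfrac12\|M\|^2\,\|z_1-Mz_2\|.$$
By (12), Parseval's identity and $\|c_{\iota,a}\|\le8^E$, the mean of $\|z_1-Mz_2\|^2$ over $v$ is at most $(1+8^E)^2\|\phi_\iota\|^2$. Each object has at most $n$ regular patches, and all other patches have no error. Thus (2) gives
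$$\sigma(\psi+\phi)\le8^E\mu(\phi)^2\|\phi\|\qquad\text{for all }\phi\in\mathcal V.\tag{16}$$

### F. Choice of the Null Vector

By (15), $\mathcal V\cap\ker A$ has dimension at least $Ju/2$. Let $\phi$ be a standard complex Gaussian vector in this subspace. Then $\mathbb E\|\phi\|\ge\frac12\sqrt{Ju}$.

The function $\mu$ extends to a seminorm on $J$-tuples of arbitrary arrays on $[q]^E$. By Jensen's inequality, its expectation can only increase if we add an independent standard Gaussian vector in the orthogonal complement of $\mathcal V\cap\ker A$. To bound $\mathbb E\mu(\phi)$, we may therefore take all the $\hat\phi_\iota(a)$ to be independent standard complex Gaussians.

We use the following bound [15, Thm. 4.1.1]. For $d_1\times d_2$ matrices $Y_i$ and independent standard Gaussians $G_i$,
$$\mathbb E\Bigl\|\sum_iG_iY_i\Bigr\|\le\sqrt{2V\log(d_1+d_2)},\qquad V=\max\Bigl\{\Bigl\|\sum_iY_iY_i^H\Bigr\|,\Bigl\|\sum_iY_i^HY_i\Bigr\|\Bigr\}.$$
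It holds for complex $G_i$ as well, by separating their real and imaginary parts.

Apply it to the direct sum of the matrices $M$ over all groups, for which $d_1+d_2\le2JQ^2\le p$. The coefficient of $\hat\phi_\iota(a)$ has a single nonzero row, equal to $c_{\iota,a}$. The first sum in $V$ is thus diagonal, with entries at most $J_064^E$. The second is block diagonal over the balls $Z_\iota$, with norm at most $q^E64^E$. Since $J_0\le q^E$,
$$\mathbb E\mu(\phi)\le\sqrt{2q^E64^E\log p}.$$

Some nonzero $\phi\in\mathcal V\cap\ker A$ has $\mu(\phi)/\|\phi\|$ at most the ratio of the two expectations. Rescale it so that $\|\phi\|^2=\|\psi\|^2=J2^Er$. By (8) and (9),
$$8^E\mu(\phi)^2\le8^E\cdot8\cdot64^E\,2^E\,r\,\frac{q^E}u\,\log p\le8n^{9\gamma}\log p\le H.$$
Set $x=\psi/\|\psi\|$ and $g=\phi/\|\phi\|$. Applying (16) to $t\phi$ proves part (a) of Theorem 1. The transforms of Section IV-C for the payload $t\phi$ prove part (b). ∎

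*Proof of Corollary 1.* Apply (3) to the pair $x\pm tg$ with $t=1/\sqrt{2LH}\le1$. This gives $2t\le2\sqrt2\,\tau+2LHt^3=2\sqrt2\,\tau+t$, and the claim follows. ∎

## V. Conclusions

Patch overlap affects the two recovery tasks differently. At fixed accuracy, it reduces the cost of $K$ unknown unitary transforms to at most $Kn$, up to logarithms. For stable recovery, the exponent in the raw parameter count $Kn^2$ cannot be lowered in general. In the polynomial regime of Corollary 2, these facts give both threshold exponents for the model of [1].

The exponent $\delta$ is small and $n_0$ is very large, so Theorem 1 limits possible guarantees and does not predict the best $K$ for $6\times6$ patches. Our upper bounds concern Gaussian measurements, and they do not show that block coordinate descent finds a good minimizer. Two questions remain open: the exact growth of $m_0$ above its threshold, and whether ambiguity on this scale occurs for images that are exactly sparse in exactly unitary transforms.

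## Appendix

### A. Gaussian Tools

For a bounded set $\mathcal T\subset\mathbb C^p$, let $\operatorname{gw}(\mathcal T)=\mathbb E\sup_{z\in\mathcal T}|\langle G,z\rangle|$, where $G$ is a real standard Gaussian vector. The matrix deviation inequality [16, Thm. 9.1.1], applied to real and imaginary parts, and Markov's inequality give, with probability at least $0.95$,
$$\sup_{z\in\mathcal T}\bigl|\|Az\|-\|z\|\bigr|\le c\operatorname{gw}(\mathcal T)/\sqrt m.\tag{17}$$
In particular, $\|A\|\le c\sqrt{p/m}$ with probability at least $0.95$.

**Lemma 2.** *Let the cone $\mathcal Z\subset\mathbb C^p$ be a union of $N_0$ sets, each parametrized by $D_0\ge1$ real variables. Suppose that, in a fixed orthonormal basis, the real and imaginary parts of the coordinates are ratios of polynomials of degree at most two, with positive denominators. If $m\ge c(D_0\log p+\log N_0)$, then with probability at least $0.95$,*
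$$\|z-z'\|\le2\|A(z-z')\|\qquad\text{for all }z,z'\in\mathcal Z.$$

*Proof.* Fix two of the $N_0$ sets. Compare each of the $2p$ real coordinates of $z-z'$ with each threshold $i/p$, $|i|\le p$. The outcomes are the signs of $2p(2p+1)$ polynomials of degree at most four in $2D_0$ variables. Any $N$ such polynomials have at most $(cN)^{2D_0}$ sign patterns [17], [18]. Two unit vectors with the same pattern are within distance $\sqrt{2/p}$.

Hence the unit vectors of $\mathcal Z-\mathcal Z$ have a $\sqrt{2/p}$-net of size at most $N_0^2p^{cD_0}$. Their width is therefore at most $c\sqrt{D_0\log p+\log N_0}$, and (17) completes the proof. ∎

Suppose that the conclusion of Lemma 2 holds and that every $x$ is within $L_0\sigma(x)$ of $\mathcal Z$. The triangle inequality then gives
$$\|x-x'\|\le2\|A(x-x')\|+(1+2\|A\|)L_0\bigl(\sigma(x)+\sigma(x')\bigr).\tag{18}$$

### B. Proof of Theorem 2

For an image $x$, choose a minimizer in (2), and let $k(j)$ be the cluster of patch $j$. Each entry of $B$ is zero or equals the corresponding transform coefficient. Thus $\|B\|_F^2\le n\|x\|^2$.

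The patches split into $n$ tilings, indexed by $o\in[d]^2$. Put
$$z_o=\sum_{j\equiv o\ (\mathrm{mod}\ d)}P_j^TW_{k(j)}^Hb_j.$$
The mean of $\|x-z_o\|^2$ over $o$ is $\sigma(x)^2$, and the mean number of nonzero coefficients in a tiling is at most $s$.

*Part (a).* By Markov's inequality, some $z_o$ uses at most $3s$ coefficients and satisfies $\|x-z_o\|\le\sqrt3\,\sigma(x)$.

Let $\mathcal Z$ consist of all linear combinations of $3s$ vectors $P_j^Tf$, with each $f$ taken from an arbitrary list of $Kn$ vectors in $\mathbb C^n$. There are at most $(pKn)^{3s}$ choices of positions and list indices. For each choice, the image is quadratic in $2Kn^2+6s$ real variables, or linear in $6s$ variables if the list is fixed. Lemma 2 and (18) prove both assertions. For the first, note that its hypothesis implies $Kn\le p$.

*Part (b).* The average $z=\frac1n\sum_oz_o$ satisfies $\|x-z\|\le\sigma(x)$. It belongs to $\|x\|\mathcal Z_1$, where
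$$\mathcal Z_1=\Bigl\{\frac1n\sum_jP_j^TW_{k(j)}^Hb_j\ :\ \|B\|_0\le ns,\ \|B\|_F^2\le n\Bigr\}$$
and the unitary transforms and the clustering are arbitrary.

Let $\Sigma$ be the set of $n$-sparse arrays on $\mathbb Z_h^2$ with norm at most one, and put $Y=\sup_{v,f\in\Sigma}|\langle G,v*f\rangle|$. Split the support of $B$ into at most $s+Kn$ pieces, each involving one row of one transform and at most $n$ patches. On each piece, the corresponding transform coefficients of $G$ have norm at most $Y$. Cauchy–Schwarz gives, for $z\in\mathcal Z_1$,
$$|\langle G,z\rangle|^2\le\frac1n\sum_{(i,j)\in\operatorname{supp}B}|(W_{k(j)}P_jG)_i|^2\le\frac{s+Kn}n\,Y^2.\tag{19}$$

To bound $\mathbb EY$, let $\|v\|_\star$ be the largest modulus of an unnormalized Fourier coefficient of $v$. For arrays in $\Sigma$,
$$\|v*f\|\le\sqrt n,\qquad\|v*f-v'*f'\|\le\|v-v'\|_\star+\|f-f'\|_\star.$$
We use Maurey's empirical method. Each $v\in\Sigma$ is the mean of a random array that is either zero or a single spike of value $\pm\sqrt{2n}$ or $\pm\mathrm i\sqrt{2n}$. By Hoeffding's inequality and a union bound over the $p$ frequencies, some average of $N$ such arrays is within $c\sqrt{n\log p/N}$ of $v$ in the norm $\|\cdot\|_\star$. There are at most $(4p+1)^N$ such averages.

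For $0<\theta\le2\sqrt n$, the set $\Sigma*\Sigma$ thus has a Euclidean $\theta$-net of size at most $\exp(cn\theta^{-2}\log^2p)$. Dudley's inequality [16, Sec. 8.1], with the chaining stopped at scale $p^{-1/2}$, gives
$$\mathbb EY\le c+c\int_{p^{-1/2}}^{2\sqrt n}\frac{\sqrt n\log p}\theta\,d\theta\le c\sqrt n\log^2p.$$
By (19), $\operatorname{gw}(\mathcal Z_1-\mathcal Z_1)\le c\sqrt{s+Kn}\,\log^2p$.

For two images $x,x'$, the difference of their approximants lies in $(\|x\|+\|x'\|)(\mathcal Z_1-\mathcal Z_1)$. Hence (17) and the hypothesis on $m$ give
$$\|z-z'\|\le\|A(z-z')\|+\tau(\|x\|+\|x'\|).$$
The triangle inequality proves (3) with $L=1+\|A\|$.

*Part (c).* Some row of $B$ has at most $s$ nonzeros. Viewed as an image $\beta$, it satisfies $\|f*x-\beta\|\le\sqrt n\,\sigma(x)$, where $f$ is a unit-norm filter supported on a fixed $d\times d$ square.

The transfer function $\hat f$ is a nonzero bivariate polynomial of total degree less than $2d$. It therefore vanishes at no more than $2dh$ points of the frequency grid, and $2dh<p$ by the hypothesis on $m$. The $(2dh+1)$st smallest value of $|\hat f|$ is continuous and positive on the unit sphere of filters. It is thus at least some $c_0(n,p)>0$.

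Define $z$ by $\hat z=\hat x$ at the $2dh$ frequencies where $|\hat f|$ is smallest, and by $\hat z=\hat\beta/\hat f$ elsewhere. Then $\|x-z\|\le\sqrt n\,\sigma(x)/c_0$.

Let $\mathcal Z$ consist of all images whose Fourier transform equals such a quotient outside some set of $2dh$ frequencies. In the Fourier basis, this cone satisfies the hypotheses of Lemma 2 with $N_0\le p^{s+2dh}$ and $D_0=2(n+s+2dh)$. Since $dh=\sqrt{np}\ge n$, (18) completes the proof. ∎

### C. Proofs of Proposition 1 and Corollary 2

Suppose that $\sigma$ vanishes on a subspace of dimension greater than $m$. That subspace contains a nonzero $x\in\ker A$, and the pair $(x,0)$ violates (3) for $\tau<1$. With the identity transform, the images supported on $\min\{s,p\}$ fixed pixels form a subspace on which $\sigma$ vanishes. This proves the first bound in Proposition 1.

For the second bound, let $a=\lfloor\sqrt N/2\rfloor$, so that $d\le a\le h$. An image supported on a fixed $a\times a$ square has at most $4a^2\le N$ nonzero patches. Divide them into at most $K$ clusters of size at most $t$. For each cluster, a unitary transform maps the span of its patches into $t$ coordinates. This uses at most $Nt\le ns$ nonzeros, so $\sigma$ vanishes on a subspace of dimension $a^2\ge N/16$. ∎

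In Corollary 2, the equalities at or below the thresholds follow from Theorem 2(a), Theorem 2(b) and $m_\tau\ge s$. If $\kappa>\alpha-2$, apply Corollary 1 with
$$0<\epsilon<\min\{1,\ \kappa,\ \kappa+2-\alpha,\ \rho-\alpha\}.$$
If $\kappa>\alpha-1$, apply Proposition 1 with $t=\lfloor n^{1-\epsilon}\rfloor$ and $0<\epsilon<\min\{1,\kappa+1-\alpha\}$. In each case, all three terms of the minimum exceed $s$ by a fixed positive power of $n$. ∎
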